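# Optimal Dimension-Free Local Rates of Deterministic Newton-Type Methods for Minimizing a Sum of Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Toh, and Sun showed that, under two regularity conditions, a sum of Euclidean norms can be minimized with quadratic convergence even when strict complementarity fails. We determine how much of this can hold uniformly in the dimension. We take an arbitrary problem satisfying the two conditions and consider all sufficiently small perturbations of $N$ independent copies of it. For deterministic algorithms that access the data matrix only by solving linear systems, exactly three cases occur. If strict complementarity holds, then either one system gives the solution or the best dimension-free order of convergence is two. If it fails, then the best worst-case rate is linear for $\Omega(N/\log N)$ steps, and matrix-vector products alone attain it up to a constant factor per step. This range is optimal up to the logarithm. The classification is unchanged if each step may solve any fixed number of systems.

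**Key Words.** Sum of norms, strict complementarity, order of convergence, lower bounds, oracle complexity.

## 1. Introduction

We study the problem

$$\min_{x\in\Re^n}\ \sum_{i=1}^m\|a_i-A_i^Tx\|, \tag{1}$$

with $a_i\in\Re^d$ and $A_i\in\Re^{n\times d}$. We identify it with the pair $(A,a)$, where $A=[A_1,\dots,A_m]$ and $a=[a_1;\dots;a_m]$. At a minimizer $x^*$, put $r_i=a_i-A_i^Tx^*$. Let $M_0$ and $M_+$ be the sets of indices with $r_i=0$ and $r_i\ne0$, and let

$$A_0=[A_i,\ i\in M_0],\qquad G=\sum_{i\in M_+}\|r_i\|^{-1}A_i\big(I_d-r_ir_i^T/\|r_i\|^2\big)A_i^T .$$

Zhou, Toh, and Sun (Ref. 1) gave a smoothing Newton method for (1) that solves one linear system per iteration. It converges quadratically under two conditions:

(A1) $G$ is positive definite.

(A2) The columns of $A_0$ are linearly independent.

Earlier quadratic convergence results (Refs. 2–4) also required strict complementarity.

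The theorem of Ref. 1 is asymptotic and concerns one problem at a time. Can this or another method converge quadratically with constants that depend only on the conditioning in (A1) and (A2)? Can a method obtain an order higher than two per linear system?

We answer both questions near every problem $P$ that satisfies (A1) and (A2). Take $N$ independent copies of $P$. Perturb the matrix by at most $\theta$ in norm, in such a way that the old solution has residual at most $\rho\le\theta$. Here $\theta$ is below a threshold that depends only on $P$. Consider deterministic algorithms that know $P$ but learn about the perturbed matrix only by solving linear systems. For $k$ up to a constant multiple of $N/\log N$, the smallest worst-case error after $k\ge1$ systems is as follows.

| Type of $P$ | Definition | Error after $k$ systems |
|---|---|---|
| $1$ | strict complementarity fails | $(c\theta)^{k+1}\rho$ |
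| $2$ | it holds and $A_0$ is not square | $\theta^{-1}(c\theta^2\rho)^{2^k}$ |
| $\infty$ | it holds and $A_0$ is square | $0$ |

The upper and lower bounds differ only in the constant $c$, which depends only on $P$. In this model, strict complementarity is therefore necessary and sufficient for dimension-free superlinear convergence. The lower bounds extend to $\Omega(N)$ steps if $c$ is divided by a power of $N$, whereas $O(N)$ steps suffice to read the whole matrix.

The closest earlier results on strict complementarity concern particular methods. Monteiro and Wright (Ref. 5) showed that a class of interior-point methods cannot converge superlinearly without it, and Mizuno (Ref. 6) obtained superlinear convergence by leaving that class. The mesh-independence theorem of Ref. 7 for semismooth Newton methods assumes a form of strict complementarity. Growth of the iteration count of the primal-dual active set method under mesh refinement is studied in Ref. 8.

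Lower bounds for general algorithms are known for matrix-vector products (Refs. 9 and 10), but the hard problems there are solved by a single linear system. For derivative oracles, see Refs. 11–13. In particular, Ref. 11 bounds the order of stationary iterations, and Ref. 12 proves a $\log\log(1/\epsilon)$ lower bound. Those results hide an unknown nonlinear function. In (1), the nonlinearity is known and only a matrix can be hidden. We use a resisting oracle in the manner of Ref. 9. The new point is that the answer to a linear system depends on a rank-one update through a few linear maps, while the solution of (1) does not.

Section 2 rewrites the perturbed problems as fixed-point equations. Section 3 defines the algorithms and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 treats single-facility location, and Section 6 concludes.

Norms are Euclidean for vectors and spectral for matrices. Semicolons stack vectors, and $\otimes$ is the Kronecker product. A vector $z=[x;y]$ has primal part $z_x=[x;0]$ and dual part $z_y=[0;y]$. It is called primal if $z=z_x$ and dual if $z=z_y$. We write

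$$S(A)=\begin{bmatrix}0&-A\\A^T&0\end{bmatrix},\qquad\text{so that }\|S(A)\|=\|A\|.$$

## 2. Reformulation

Let $\mathcal N(z)$ be the normal cone at $z$ to the set $\{[x;y]:\|y_i\|\le1\text{ for all }i\}$. A point $x$ solves (1) if and only if, for some $y$, the vector $z=[x;y]$ satisfies

$$0\in S(A)z-[0;a]+\mathcal N(z). \tag{2}$$

Equivalently (Ref. 1, Section 2), there is an $s\in\Re^m$ such that, for all $i$,

$$-Ay=0,\qquad A_i^Tx-a_i+(s_i)_+y_i=0,\qquad \tfrac12(1-\|y_i\|^2)+s_i-(s_i)_+=0. \tag{3}$$

Then $s_i>0$ exactly for $i\in M_+$. Strict complementarity means that no $s_i$ is zero, that is, $\|y_i\|<1$ for all $i\in M_0$.

Fix a problem $P$ with a minimizer $x^\circ$ that satisfies (A1) and (A2). Let $[x^\circ;y^\circ;s^\circ]$ solve (3), and put $z^\circ=[x^\circ;y^\circ]$. By (A2), $y^\circ$ is unique. In the next two lemmas, $(A,a)$ denotes the data of $P$.

**Lemma 2.1.** There are $\epsilon_0>0$, $L\ge1$, and an $L$-Lipschitz map $Z^\circ$ on $\{\|p\|\le\epsilon_0\}$, with $Z^\circ(0)=0$, such that $z=z^\circ+Z^\circ(p)$ satisfies

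$$0\in S(A)z-[0;a]+p+\mathcal N(z). \tag{4}$$

Together with its vector $s$, this is the only solution near $[z^\circ;s^\circ]$, and $s_i$ has the sign of $s_i^\circ$ whenever $s_i^\circ\neq0$. Under strict complementarity, $Z^\circ$ is smooth and its derivative is $L$-Lipschitz.

**Proof.** Let $E(x,y,s)$ be the vector of left-hand sides in (3). Then (4) reads $E=-[p;0]$. Clarke's theorem (Ref. 14) states that a Lipschitz map has a Lipschitz local inverse at a point where all its generalized Jacobians are nonsingular. The required nonsingularity is essentially Proposition 4.1 of Ref. 1; we include a short proof.

A null vector $[\xi;\eta;\zeta]$ of a generalized Jacobian satisfies

$$A\eta=0,\qquad A_i^T\xi+(s_i^\circ)_+\eta_i+d_i\zeta_iy_i^\circ=0,\qquad (y_i^\circ)^T\eta_i=(1-d_i)\zeta_i .$$

Here $d_i\in[0,1]$, with $d_i=1$ if $s_i^\circ>0$ and $d_i=0$ if $s_i^\circ<0$. Multiplying the middle equations by $\eta_i^T$ and summing gives

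$$\sum_i(s_i^\circ)_+\|\eta_i\|^2+\sum_id_i(1-d_i)\zeta_i^2=0 .$$

Thus $\eta_i=0$ on $M_+$, and $\eta=0$ by (A2). Next, $A_i^T\xi$ is parallel to $y_i^\circ$ on $M_+$. Hence $G\xi=0$, and $\xi=0$ by (A1). Finally, $d_i>0$ implies $\|y_i^\circ\|=1$, so $\zeta=0$.

Under strict complementarity, $E$ is polynomial near the solution, so its local inverse is smooth. The remaining claims follow by decreasing $\epsilon_0$ and increasing $L$. □

The next lemma measures how far $Z^\circ$ is from being linear.

**Lemma 2.2.** Let $P$ have type $\nu\in\{1,2\}$. There are a primal unit vector $b$, a dual unit vector $\ell$ with $\ell^Tz^\circ=-1$, and $\kappa\in(0,1]$ with the following property. Put $\chi(t)=\ell^TZ^\circ(tb)$. After decreasing $\epsilon_0$, we have for $0\le t\le\epsilon_0$

$$\chi(t)+\chi(-t)\ge\kappa t^\nu,\qquad \|Z^\circ(tb)_x\|\ge\kappa t,\qquad \|Z^\circ(tb)_y\|\ge\kappa t. \tag{5}$$

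**Proof.** Identify $b$ with a vector in $\Re^n$, and write $[x(t);y(t)]=z^\circ+Z^\circ(tb)$ and $\eta(t)=y(t)-y^\circ$. Subscripts $0$ and $+$ select the blocks in $M_0$ and $M_+$. By (4),

$$A_0\eta_0(t)+A_+\eta_+(t)=tb. \tag{6}$$

This gives the third inequality. For $i\in M_+$, the vector $y_i(t)$ is the normalization of $a_i-A_i^Tx(t)$, so $\|\eta_+(t)\|=O(\|x(t)-x^\circ\|)$. The second inequality therefore follows once $\|\eta_+(t)\|/t$ is bounded away from zero.

In both cases below, we choose $i$ with $\|y_i^\circ\|=1$. We let $\ell$ equal $-y_i^\circ$ in block $i$ and zero elsewhere. Then

$$\chi(t)=1-(y_i^\circ)^Ty_i(t)\ge0 .$$

*Case 1: $\nu=1$.* Choose $i\in M_0$ with $\|y_i^\circ\|=1$. Put $\mu=\|A_iy_i^\circ\|$, which is positive by (A2), and $b=A_iy_i^\circ/\mu$. For $p=-tb$, we obtain a solution of (4) by replacing $y_i^\circ$ with $(1-t/\mu)y_i^\circ$. By local uniqueness, $\chi(-t)=t/\mu$.

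For $p=tb$, equation (6) becomes

$$A_0\big(\eta_0(t)+(t/\mu)\ell_0\big)=-A_+\eta_+(t).$$

The vector in parentheses has inner product $\chi(t)+t/\mu\ge t/\mu$ with $\ell_0$. By (A2), $\|\eta_+(t)\|/t$ is bounded away from zero.

*Case 2: $\nu=2$.* The matrix $A_0$ has fewer than $n$ columns, so we can choose $b$ with $A_0^Tb=0$. Then (6) gives $b^TA_+\eta_+(t)=t$. This bounds $\|\eta_+(t)\|/t$ from below and shows that $y_i'(0)\ne0$ for some $i\in M_+$. For this $i$ we have $\|y_i(t)\|=1$. Hence $\chi(t)=\|y_i(t)-y_i^\circ\|^2/2$, which is at least a positive multiple of $t^2$ for small $|t|$. □

Now take $N$ independent copies of $P$. This is a problem of the form (1) with $Nn$ variables and $Nm$ terms. Denote its data by $(\bar A,\bar a)$ and its solution by $\bar z$. Let $Z$ apply $Z^\circ$ to each copy separately. On $\{\|p\|\le\epsilon_0\}$, the map $Z$ satisfies the Lipschitz bounds of Lemma 2.1 with the same $L$.

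From now on, $(A,a)$ is a problem of the same size as $(\bar A,\bar a)$. Put

$$K=S(A)-S(\bar A),\qquad p_0=K\bar z-[0;a-\bar a].$$

Thus $p_0$ is the residual of the old solution in the first two groups of equations (3) for the new problem. For $0<\rho\le\theta$, define

$$\mathcal C_N(\theta,\rho)=\{(A,a):\ \|A-\bar A\|\le\theta,\ \|p_0\|\le\rho\}.$$

**Lemma 2.3.** There is $\theta_0>0$, depending only on $P$, such that the following holds for $\theta\le\theta_0$ and $(A,a)\in\mathcal C_N(\theta,\rho)$.

(i) The equation

$$w=Z(p_0+Kw) \tag{7}$$

has a unique solution with $\|w\|\le2L\rho$. It satisfies $\|p_0+Kw\|\le2\rho$, and $\bar z+w$ solves (2).

(ii) The minimizer $x^*$ is unique. The smallest eigenvalue of $G$ and the smallest singular value of $A_0$, if $A_0$ has any columns, are at least half of those of $P$.

**Proof.** Take

$$\theta_0\le\min\{\epsilon_0/3,\ \kappa/(768L^2)\}, \tag{8}$$

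with $\kappa=1$ for type $\infty$. Then $L\theta\le1/2$, and the right-hand side of (7) is a contraction of the ball $\|w\|\le2L\rho$ into itself. Substituting $p=p_0+Kw$ into (4) for the $N$ copies gives (2).

The vector $a-A^Tx^*$ differs from its unperturbed value by $O(\rho)$, uniformly in $N$. For small $\theta_0$, the terms that were nonzero therefore remain nonzero. Their contribution to $G$ changes by $O(\theta)$ in norm, and any other contribution is positive semidefinite. The new matrix $A_0$ consists of columns of a matrix within $\theta$ of the old one. This proves the two bounds after decreasing $\theta_0$.

Near $x^*$, the objective is the sum of a convex function and a strictly convex function, so $x^*$ is unique. □

In particular, Theorems 3.1 and 4.2 of Ref. 1 give quadratic convergence on every problem in $\mathcal C_N(\theta,\rho)$.

## 3. Algorithms

An algorithm is given $P,N,\theta,\rho,a$, and $p_0$. It obtains further information on $S=S(A)$ only through queries.

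**Definition 3.1.** A *query of width $q$* is a square linear system

$$Q\zeta=h,\qquad Q=B_0+B_1(I_q\otimes S),\qquad \zeta=[z_1;\dots;z_q], \tag{9}$$

where the algorithm chooses $B_0,B_1,h$ freely. If $Q$ is nonsingular, the answer consists of $z_1,\dots,z_q$ and $Sz_1,\dots,Sz_q$. Otherwise, the answer is "singular."

Each query, and the final output $x$, may be any deterministic function of the information obtained so far. For fixed $q$, let

$$\mathcal E_k=\inf_{\text{algorithms}}\ \sup_{(A,a)\in\mathcal C_N(\theta,\rho)}\|x-x^*\|,$$

where the infimum is over algorithms making at most $k$ queries of width $q$.

**Remark 3.1.** A pair of products $Ay$, $A^Tx$ is a query of width one. So is a system $(T+ADA^T)\xi=h_1+Ah_2$ with known $T,D,h_1,h_2$, since it can be written as

$$T\xi-A\eta=h_1,\qquad \eta+DA^T\xi=h_2 .$$

This covers reweighted least squares steps and the normal equations of interior-point methods such as that of Ref. 15. Any $q$ nonsingular systems of width one form a single query of width $q$.

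**Remark 3.2.** In the notation of Procedure 3.1 of Ref. 1, an iteration of Algorithm 3.1 there solves

$$\big(\operatorname{diag}(tI,N_3)+S\big)[\Delta x;\Delta y]=[-h_1;h_4].$$

The data of this system and the line search involve $A$ only through $S[x;y]$ and $S[\Delta x;\Delta y]$. Counting one product at the starting point, $k$ iterations use $k+1$ queries of width one.

**Theorem 3.1.** Let $0<\rho\le\theta\le\theta_0$ and $C=2L^2$. For all $N$ and $q$:

(i) $\mathcal E_k\le(C\theta)^{k+1}\rho$, and products alone achieve this.

(ii) If $P$ is strictly complementary, then $\mathcal E_k\le\theta^{-1}(C\theta^2\rho)^{2^k}$.

(iii) If $P$ has type $\infty$, then $\mathcal E_1=0$.

**Proof.** (i) Put $w^0=Z(p_0)$ and $w^{j+1}=Z(p_0+Kw^j)$. Each step takes one product, and $\|w^k-w\|\le(L\theta)^{k+1}2L\rho$.

(ii) Start from $p^0=p_0$. Given $p^j$, use one query to solve

$$\hat w=Z(p^j)+Z'(p^j)(p_0+K\hat w-p^j),$$

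and put $p^{j+1}=p_0+K\hat w$. The system is nonsingular because $L\theta\le1/2$.

Let $\varepsilon_j=\|p^j-p_0-Kw\|$, so that $\varepsilon_0\le2L\theta\rho\le\rho$. Taylor's formula gives

$$\|\hat w-w\|\le L\varepsilon_j^2/2+L\theta\|\hat w-w\|,$$

and hence $\varepsilon_{j+1}\le L\theta\varepsilon_j^2$. In particular, $\|p^j\|\le3\rho\le\epsilon_0$ throughout. Finally,

$$\|Z(p^k)-w\|\le L\varepsilon_k\le\theta^{-1}(2L^2\theta^2\rho)^{2^k}.$$

(iii) By Lemma 2.1, the vanishing terms are the same for all problems in the class. Thus $x^*$ is determined by the square nonsingular system $A_i^Tx=a_i$, $i\in M_0$. Together with the equation $y=0$, this is one query. □

These methods evaluate $Z$, that is, they solve $N$ known problems of the size of $P$. Such work is free in the model, which makes the lower bounds stronger.

## 4. Lower Bounds

We need three lemmas from linear algebra. The first describes how an answer depends on a rank-one change of $A$.

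A *certificate* for the query (9) is its solution if $Q$ is nonsingular, and any nonzero null vector of $Q$ otherwise. Its *components* are $z_1,\dots,z_q$.

**Lemma 4.1.** Fix $S$, a vector $u$, and a query of width $q$. There are a subspace $V$ with $\dim V\le4q^2$ and matrices $R_1,\dots,R_{q^2}$ with the following property. For every $g$, the query has a certificate for $S+gu^T-ug^T$ whose components lie in

$$V+\operatorname{span}\{R_1g,\dots,R_{q^2}g\}.$$

**Proof.** Let $Q_g$ be the new matrix, and let $e_1,\dots,e_q$ be the unit vectors of $\Re^q$. Then

$$Q_g\zeta=Q\zeta+\sum_{l=1}^q\big[(u^Tz_l)B_1(e_l\otimes g)-(g^Tz_l)B_1(e_l\otimes u)\big].$$

In particular, $Q_g-Q$ has rank at most $2q$. If $\dim\ker Q>2q$, fix a subspace of $\ker Q$ of dimension $2q+1$. It contains a nonzero null vector of every $Q_g$.

Otherwise, let $Q^\dagger$ be the pseudoinverse of $Q$. Every solution of $Q_g\zeta=h$ or $Q_g\zeta=0$ lies in

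$$\ker Q+\operatorname{span}\{Q^\dagger h,\ Q^\dagger B_1(e_l\otimes u):l\le q\}+\operatorname{span}\{Q^\dagger B_1(e_l\otimes g):l\le q\}.$$

The first two summands do not depend on $g$ and have total dimension at most $3q+1$. In both cases, taking the $q$ components proves the lemma. □

The second lemma says that a few linear maps cannot reproduce the componentwise absolute value $|\gamma|$. Its averaging step is the usual one for lower bounds on linear approximation; compare Ref. 16.

**Lemma 4.2.** Let $r\ge4(J+1)$ be a power of two, and let $T_1,\dots,T_J$ be matrices of order $r^2$. There are $\gamma\in\{0,\pm1\}^{r^2}$ and a unit vector $\phi$ such that

$$\phi\perp\gamma,\,T_1\gamma,\dots,T_J\gamma,\qquad \phi^T|\gamma|\ge r/3 .$$

**Proof.** Let $H_1,\dots,H_r\in\{\pm1\}^r$ be the columns of a Hadamard matrix, with $H_1$ the vector of ones. Let $\mathcal G$ be spanned by all $H_i\otimes H_1$ and $H_1\otimes H_j$. The space $\mathcal G+\sum_lT_l\mathcal G$ has dimension at most $2r(J+1)\le r^2/2$. The projector onto its orthogonal complement therefore has trace at least $r^2/2$.

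The vectors $H_i\otimes H_j/r$ form an orthonormal basis. Hence there are $i,j$ and a unit vector $\phi$ in this complement with $\phi^T(H_i\otimes H_j)\ge r/\sqrt2$. Take

$$\gamma=(H_i\otimes H_1+H_1\otimes H_j)/2\in\mathcal G .$$

Then $|\gamma|=(H_1\otimes H_1+H_i\otimes H_j)/2$, so $\phi^T|\gamma|\ge r/(2\sqrt2)$. □

The third lemma lets us satisfy orthogonality constraints while touching few copies of $P$. Suppose that $n_g$ disjoint groups of coordinates are given. We maintain a subspace $W$, a set $F$ of *fresh* groups, and a disjoint set $U$ of groups called the *pool*. Initially $W=\{0\}$ and $U$ is empty. An opponent may repeatedly add a vector to $W$ or delete groups from $F$. After each such operation, we may move groups from $F$ to $U$. Subscripts denote restriction to groups. The determinant argument below is of the kind used in online row sampling (Ref. 17).

**Lemma 4.3.** Let $\beta\ge1$ and $\lambda=1+\log n_g/\log(1+\beta^2)$. If the opponent adds at most $D$ vectors, then at most $D\lambda$ moves in total suffice to restore, after every operation, the property

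$$\|v_\Gamma\|\le\beta\|v_U\|\qquad\text{for all }v\in W,\ \Gamma\in F. \tag{10}$$

When (10) holds, the vectors on any $\Gamma\in F$ have a linear extension to vectors that are supported on $\Gamma\cup U$ and orthogonal to $W$. The extension has norm at most $2\beta$.

**Proof.** Let $\hat W$ be the restriction of $W$ to $U\cup F$. For a basis of $\hat W$, let $\Psi_U$, $\Psi_\Gamma$, and $\Psi_{U\cup F}$ be the Gram matrices of its restrictions. Put

$$\Phi=\det\Psi_U/\det\Psi_{U\cup F}\le1 .$$

This number does not depend on the basis, and initially it equals one. We keep it positive. Deleting groups from $F$ then preserves the basis and does not decrease $\Phi$.

Suppose that a new vector enlarges $\hat W$. Subtract an old element of $\hat W$ from its restriction to obtain $v\neq0$ such that $v_U$ is orthogonal to the old space restricted to $U$. Append $v$ to the basis. The denominator of $\Phi$ is multiplied by at most $\|v\|^2$.

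If $\|v_U\|^2\ge\|v\|^2/n_g$, make no move. The numerator is multiplied by $\|v_U\|^2$. Otherwise, some $\Gamma\in F$ has $\|v_\Gamma\|^2\ge\|v\|^2/n_g$, and we move it to $U$. The new numerator is at least

$$\det\big(\operatorname{diag}(\Psi_U^{\rm old},0)+\Psi_\Gamma\big)\ge\|v_\Gamma\|^2\det\Psi_U^{\rm old},$$

as one sees by taking the Schur complement of the last diagonal entry. In either case, $\Phi$ decreases by a factor of at most $n_g$.

Next, as long as some $\Gamma$ violates (10), move it to $U$. For such a group, $\Psi_U^{-1}\Psi_\Gamma$ has an eigenvalue above $\beta^2$, so the move multiplies $\Phi$ by at least $1+\beta^2$. Since $\Phi\le1$, there are at most $D(\lambda-1)$ moves of this kind. There are at most $D$ moves of the first kind.

Finally, (10) gives a matrix $T$ with $\|T\|\le\beta$ and $v_\Gamma=Tv_U$ for all $v\in W$. Extend a vector $\xi$ on $\Gamma$ by $-T^T\xi$ on $U$. □

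Let $r$ be the least power of two with $r\ge4(q^2+2)$; thus $r\le24q^2$. Put $n_g=\lfloor N/r^2\rfloor$.

**Proposition 4.1.** Let $P$ have type $\nu\in\{1,2\}$. Let $\beta\ge1$, $\sigma=\beta^{\nu+1}r^{\nu-1}$, and $c_1=\kappa^2/1152$. Suppose that

$$0<\rho\le\theta\le\theta_0/\sigma,\qquad n_g\ge20q^2(k+1)\lambda . \tag{11}$$

For every deterministic algorithm making $k$ queries of width $q$, there is a problem in $\mathcal C_N(\theta,\rho)$ on which its error is at least

$$(c_1\theta/\sigma)^{k+1}\rho\quad\text{if }\nu=1,\qquad\qquad \theta^{-1}(c_1\theta^2\rho/\sigma)^{2^k}\quad\text{if }\nu=2 .$$

**Proof.** Form $n_g$ groups of $r^2$ copies of $P$, and leave any remaining copies untouched. We maintain a subspace $W=W_x\oplus W_y$, where $W_x$ is primal and $W_y$ is dual. Adding a vector to $W$ means adding its two parts to $W_x$ and $W_y$.

We apply Lemma 4.3 to $W_x$ with a pool $U_x$ and to $W_y$ with a pool $U_y$. The two processes share the set $F$, and a move in one is a deletion in the other. Thus $U_x$, $U_y$, and $F$ are always disjoint.

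After $j$ queries, we shall have a problem $(A,a)\in\mathcal C_N(\theta,\rho)$, its vector $w$ from (7), and a dual unit vector $u\perp W$ with $\delta_j:=u^Tw>0$. They will have the following properties.

(I1) $K$ is a sum of terms $\alpha_l(g_lu_l^T-u_lg_l^T)$ with $0<\alpha_l\le\theta$. The $g_l$ are primal and the $u_l$ are dual. All these vectors are mutually orthogonal, have norm at most one, and lie in $W$.

(I2) $W$ contains $\bar z$ and the components of a certificate for each of the first $j$ queries that the algorithm makes on $(A,a)$.

(I3) The vectors $p_0$ and $u$, and the rows and columns of $K$, vanish on the fresh groups.

Property (I1) implies $\|K\|\le\theta$. By (I3), both $p:=p_0+Kw$ and $w=Z(p)$ vanish on the fresh groups.

*Step 1. The initial problem.* Declare all groups except the first to be fresh. In the first group, let $\hat g$ equal $b$ on copy 1, and let $\hat u$ equal $-\ell$ on copy 3. Both are zero elsewhere. Put $K=\rho(\hat g\hat u^T-\hat u\hat g^T)$, and choose $a$ so that the dual part of $p_0$ vanishes. Since $\hat u^T\bar z=1$, we have $p_0=\rho\hat g$. Add $\bar z,\hat g,\hat u$ to $W$.

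Let $\eta$ be the dual part of $w$ on copy 1. Since $\|w-Z(p_0)\|\le2L^2\theta\rho$, relations (5) and (8) give $\|\eta\|\ge\kappa\rho/2$. On copy 2, we have $w=0$. Let $u$ be the normalization of the vector equal to $\eta$ on copy 1 and $-\eta$ on copy 2. Then $u\perp W$, properties (I1)–(I3) hold, and

$$\delta_0=\|\eta\|/\sqrt2\ge\kappa\rho/3. \tag{12}$$

*Step 2. An update that preserves all earlier answers.* Let $g$ be primal, with $\|g\|\le1$, $g\perp W$, and $g\perp w$. For $\alpha\in[\theta/2,\theta]$, put

$$K'=K+\alpha(gu^T-ug^T),\qquad \tau=\alpha\delta_j,$$

and leave $a$ unchanged. This is a rank-one change of $A$, and $\|K'\|\le\theta$ by (I1).

The matrix $K'-K$ vanishes on $W$. Hence $p_0$ is unchanged, and all earlier certificates satisfy the same equations and have the same products. The determinant of each earlier nonsingular query is a polynomial in $\alpha$ that is nonzero at $\alpha=0$. Choose $\alpha$ outside the finitely many roots. The new problem then lies in $\mathcal C_N(\theta,\rho)$ and gives the same first $j$ answers.

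Let $w'$ solve (7) for the new problem. Put $\Delta=w'-w$ and $\pi=K'w'-Kw$. Then

$$\Delta=Z(p+\pi)-Z(p),\qquad \pi=K'\Delta+\tau g. \tag{13}$$

Thus $\|\Delta\|\le L(\theta\|\Delta\|+\tau)$, which gives

$$\|\Delta\|\le2L\tau,\qquad \|\pi-\tau g\|\le2L\theta\tau,\qquad\|\pi\|\le2\tau. \tag{14}$$

Also $\tau\le2L\theta\rho\le\rho$, so $p+\tau g$ lies in the domain of $Z$.

*Step 3. Answering the next query.* The first $j$ answers determine query $j+1$. Apply Lemma 4.1 to it, with the current $S$ and $u$, to obtain $V$ and $R_1,\dots,R_{q^2}$. If $\nu=1$, put $R_0=0$. If $\nu=2$, put

$$T=(I-Z'(p)K)^{-1},\qquad R_0=TZ'(p).$$

Add $u$, $w$, $R_0u$, and a basis of $V$ to $W$. Call the result $W^+$, and update the pools. Choose a fresh group $\Gamma$; Step 6 shows that one exists.

Lemma 4.3 gives linear maps $X$ and $Y$ on $\Re^{r^2}$, of norm at most $2\beta$, with values orthogonal to $W^+$ and with the following properties:

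- $X(\gamma)$ is primal, is supported on $\Gamma\cup U_x$, and equals $\gamma_ib$ on the $i$th copy in $\Gamma$.
- $Y(\phi)$ is dual, is supported on $\Gamma\cup U_y$, and equals $\phi_i\ell$ on that copy.

Apply Lemma 4.2 to the $q^2+1$ matrices $Y^TR_lX$, $0\le l\le q^2$, to obtain $\gamma$ and $\phi$. Put

$$g=X(\gamma)/(2\beta r),\qquad v=Y(\phi),\qquad u'=v/\|v\| .$$

Then $\|g\|\le1$, $1\le\|v\|\le2\beta$, and

$$v\perp W^++\operatorname{span}\{R_0g,\dots,R_{q^2}g\}. \tag{15}$$

Perform the update of Step 2 with this $g$. Add to $W^+$ the vector $g$ and the components of the certificate that Lemma 4.1 provides for $\alpha g$. Delete $\Gamma$ from $F$. By (15), the dual vector $u'$ is orthogonal to the enlarged space. Properties (I1)–(I3) now hold with $j+1$ and $u'$ in place of $j$ and $u$. Since $v\perp w$,

$$\delta_{j+1}=v^T\Delta/\|v\| .$$

*Step 4. A lower bound on $\delta_{j+1}$.* Put $t=\tau/(2\beta r)$. The map $Z$ acts on each copy separately, so $Z(p+\tau g)-Z(p)$ is supported on $\Gamma\cup U_x$. This set meets the support of $v$ only in $\Gamma$, where $p=0$. Therefore

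$$\Omega:=v^T[Z(p+\tau g)-Z(p)]=\sum_i\phi_i\chi(t\gamma_i).$$

Since $\gamma_i\in\{0,\pm1\}$ and $\chi(0)=0$,

$$\chi(t\gamma_i)=\tfrac12[\chi(t)-\chi(-t)]\gamma_i+\tfrac12[\chi(t)+\chi(-t)]\,|\gamma_i| .$$

Lemma 4.2 and (5) now give

$$\Omega\ge\frac{\kappa rt^\nu}{6}\ge\frac{\kappa\beta\tau^\nu}{24\sigma}. \tag{16}$$

We claim that

$$|v^T\Delta-\Omega|\le16\beta L^2\theta\tau^\nu. \tag{17}$$

For $\nu=1$, this follows from (13), (14), and the Lipschitz continuity of $Z$.

For $\nu=2$, put $\mathcal R(\xi)=Z(p+\xi)-Z(p)-Z'(p)\xi$. Since $Z'$ is $L$-Lipschitz, (14) gives

$$\|\mathcal R(\pi)\|\le2L\tau^2,\qquad \|\mathcal R(\pi)-\mathcal R(\tau g)\|\le4L^2\theta\tau^2 .$$

By (13), $\pi-K\Delta\in\operatorname{span}\{g,u\}$. Substituting this into $\Delta=Z'(p)\pi+\mathcal R(\pi)$ yields

$$\Delta\in T\mathcal R(\pi)+\operatorname{span}\{R_0g,R_0u\}.$$

Hence $v^T\Delta=v^TT\mathcal R(\pi)$ by (15). The support argument above shows that $v^TZ'(p)g$ is a multiple of $\phi^T\gamma=0$, so $\Omega=v^T\mathcal R(\tau g)$. Since $\|T-I\|\le2L\theta$ and $\|v\|\le2\beta$, the claim follows.

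By (8) and (11), the bound in (17) is at most half of the last expression in (16). Using $\tau\ge\theta\delta_j/2$, we obtain

$$\delta_{j+1}\ge\frac{\kappa\tau^\nu}{96\sigma}\ge\frac{\kappa(\theta\delta_j)^\nu}{384\sigma}. \tag{18}$$

*Step 5. The output.* After $k$ queries, add $w$ to $W$, update the pools, and choose a fresh group. Define $X$ as before, and perform Step 2 with $g=X(e_1)/(2\beta)$. The algorithm returns the same point on the old and the new problem.

On the first copy in the chosen group, $w$ vanishes. By (14), $w'$ is within $2L^2\theta\tau$ of $Z^\circ(\tau b/(2\beta))$ there. By (5), the two minimizers are at distance at least

$$\kappa\tau/(2\beta)-2L^2\theta\tau\ge\kappa\tau/(4\beta).$$

On one of the two problems, the error is therefore at least $\kappa\theta\delta_k/(16\beta)$. From (12) and (18),

$$\delta_k\ge\Big(\frac{\kappa\theta}{384\sigma}\Big)^k\frac{\kappa\rho}{3}\quad(\nu=1),\qquad \delta_k\ge\frac{384\sigma}{\kappa\theta^2}\Big(\frac{c_1\theta^2\rho}{\sigma}\Big)^{2^k}\quad(\nu=2).$$

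Since $\beta\le\sigma$ and $\kappa\le1$, the stated bounds follow.

*Step 6. The number of groups.* Each query adds at most $4q^2+q+4\le9q^2$ vectors to $W$. Steps 1 and 5 add four more. By Lemma 4.3, the two pools receive at most $18q^2(k+1)\lambda$ groups in total. The construction uses $k+2$ further groups. By (11), a fresh group is available whenever one is needed. □

Theorem 3.1 and Proposition 4.1 together give the classification. Let $C_0=5\cdot10^4$.

**Theorem 4.1.** Let $P$ satisfy (A1) and (A2). There are positive constants $\theta_0,c,C$, depending only on $P$ and with $C\theta_0<1$, such that the following holds. Let $0<\rho\le\theta\le\theta_0$, $q\ge1$, $k\ge1$, $N\ge2$, and

$$N\ge C_0q^6(k+1)\log_2N. \tag{19}$$

Then the optimal worst-case error $\mathcal E_k$ of deterministic algorithms making $k$ queries of width $q$ on $\mathcal C_N(\theta,\rho)$ satisfies:

(i) $(c\theta)^{k+1}\rho\le\mathcal E_k\le(C\theta)^{k+1}\rho$ if $P$ has type 1;

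(ii) $\theta^{-1}(cq^{-8}\theta^2\rho)^{2^k}\le\mathcal E_k\le\theta^{-1}(C\theta^2\rho)^{2^k}$ if $P$ has type 2;

(iii) $\mathcal E_k=0$ if $P$ has type $\infty$.

If the factor $\log_2N$ is omitted from (19), the lower bounds hold with $c/N^6$ in place of $c$.

**Proof.** Theorem 3.1 gives the upper bounds. For the lower bounds, take $\beta=1$ under (19), so that $\lambda\le2\log_2N$. Without the logarithm, take $\beta=\sqrt N$, so that $\lambda\le2$. In both cases, $n_g\ge N/(1152q^4)$, and the second condition in (11) holds.

Apply Proposition 4.1 to the subclass $\mathcal C_N(\theta/\sigma,\rho/\sigma)$. It gives the bounds

$$(c_1\theta/\sigma^3)^{k+1}\rho\quad(\nu=1),\qquad \theta^{-1}(c_1\theta^2\rho/\sigma^4)^{2^k}\quad(\nu=2).$$

For $\beta=1$, we have $\sigma=1$ if $\nu=1$, and $\sigma=r\le24q^2$ if $\nu=2$. For $\beta=\sqrt N$, these values become $N$ and $N^{3/2}r$. Thus $c=c_1/24^4$ suffices. □

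**Remark 4.1.** Fix $\theta,\rho,q$, and let $\epsilon\downarrow0$. The number of queries needed to guarantee error $\epsilon$ for all $N$ is $\Theta(\log(1/\epsilon))$ for type 1, $\log_2\log(1/\epsilon)+O(1)$ for type 2, and at most one for type $\infty$. For type 1, the rate $c\theta$ does not depend on $\rho$ or $q$. Neither a better starting point nor more systems per step can make the convergence uniformly superlinear. For type 2, memory and additional systems per step cannot raise the order above two.

**Remark 4.2.** The $Nn$ products of $A^T$ with the unit vectors reveal $A$, so $\mathcal E_k=0$ for $k\ge Nn$. For fixed $q$, the range (19) is therefore optimal up to the logarithm. By the last statement of Theorem 4.1, exact solution takes $\Theta(N)$ queries for types 1 and 2.

## 5. ESFL Problem

The Euclidean single-facility location (ESFL) problem is to minimize $\sum_i\omega_i\|x-c_i\|$, with positive weights $\omega_i$ and distinct points $c_i\in\Re^d$. If the points are not collinear, (A1) and (A2) hold by Proposition 5.1 of Ref. 1. Put

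$$\varrho_i=\Big\|\sum_{j\ne i}\omega_j(c_i-c_j)/\|c_i-c_j\|\Big\| .$$

**Proposition 5.1.** A noncollinear ESFL problem has type $\infty$ if $\omega_i>\varrho_i$ for some $i$. It has type 1 if $\omega_i=\varrho_i$ for some $i$, and type 2 otherwise.

**Proof.** By (3), $c_i$ is the minimizer exactly when $\varrho_i\le\omega_i$. In that case, $A_0=\omega_iI_d$ is square and $\|y_i^\circ\|=\varrho_i/\omega_i$. If no $c_i$ is the minimizer, then $M_0$ is empty. □

The equality case is the one identified in Proposition 5.2 of Ref. 1.

**Example 5.1.** Take the points $[0;0]$, $[1;0]$, $[0;1]$, $[0;-1]$ with weights $\omega_1,1,3,3$. Then $\varrho_1=1$, so the type is $\infty$ for $\omega_1>1$ and 1 for $\omega_1=1$. For $0<\omega_1<1$, the minimizer is $[\xi;0]$, where $\xi\in(0,1)$ solves $6\xi/\sqrt{1+\xi^2}=1-\omega_1$. The type is then 2.

The case $\omega_1=1$ is Example 6.1 of Ref. 1, where it illustrates quadratic convergence without strict complementarity.

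**Corollary 5.1.** Let $P$ be this problem with $\omega_1=1$, and let $0<\rho\le\theta\le\theta_0$. Run Algorithm 3.1 of Ref. 1 with its starting point chosen deterministically from the initial information of Section 3. Its admissible parameters may depend also on the residual at that point. For every $k\ge2$, there is a problem in $\mathcal C_N(\theta,\rho)$, with $d=2$ and $N=O(k\log k)$, on which the algorithm converges quadratically but

$$\|x^k-x^*\|\ge(c\theta)^{k+2}\rho .$$

**Proof.** Quadratic convergence follows from Lemma 2.3 and Ref. 1. By Remark 3.2, $x^k$ is computed with $k+1$ queries of width one. Condition (19), with $k+1$ in place of $k$, holds for some $N=O(k\log k)$. The proof of Theorem 4.1 then supplies the problem. □

## 6. Conclusions

For every problem satisfying (A1) and (A2), we found the best dimension-free rate of deterministic linear-system methods on small perturbations of its copies. Near strictly complementary problems, the order two attained in Ref. 1 is optimal unless a single system gives the solution. Near all other problems, no such method converges superlinearly uniformly in the dimension, although the algorithm of Ref. 1 converges quadratically on each problem.

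The lower bounds do not cover randomized algorithms or algorithms that inspect the entries of $A$. The hard problems are general instances of (1) and need not have the network structure of multifacility location. We also leave open whether the logarithm in (19) can be removed without a loss in the constant $c$.
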